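# Random Sketching for Shallow ReLU Nets: A Short Proof by Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wang, Zeng, and Lin showed that a shallow rectified linear unit (ReLU) net with randomly drawn inner weights and thresholds approximates and learns Sobolev functions at almost optimal rates. Their proof builds an approximant from orthogonal polynomials and spherical cubature. This article gives a short proof that builds no approximant. We estimate the residual of the best approximation by comparing its Fourier transform with the restriction of that transform to the sketched directions. The tools are Plancherel's identity, the Cauchy–Schwarz inequality, the mean value theorem, and a union bound. The argument covers the whole smoothness range, holds for all target functions on one event, lowers the power of the logarithm below the endpoint smoothness, and weakens the condition on the trapezoid parameter.**

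***Index Terms*— Duality, generalization error, random sketching, rectified linear unit (ReLU), ridge functions.**

## I. Introduction

Once the hidden parameters of a shallow neural network are frozen, training becomes a linear least-squares problem. The question is how much accuracy this costs. Wang, Zeng, and Lin [1] answered it for a scheme that draws $n\sim\ell^{d-1}$ inner weights from the unit sphere and $\ell$ thresholds from an interval. Their main theorem states that the resulting space approximates functions of smoothness $r\le(d+1)/2$ at the rate $\ell^{-r}$, up to a logarithm. An almost optimal learning rate follows.

The difficulty lies in the range of $r$. In each direction the features are essentially step functions, whose approximation order is one. The other $(d-1)/2$ orders come from the interaction between directions. In [1], this gain is obtained from Gegenbauer expansions, an orthonormal polynomial basis on the ball, positive cubature on random nodes, the Bernstein and Nikolskii inequalities, and lemmas imported from [2] and [4].

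### A. Motivations

The residual $u$ of the best approximation is orthogonal to every feature and is supported in a ball. These two facts are enough. If the directions and thresholds have mesh size $h$, we split frequencies at a small multiple of $1/h$ and argue as follows.

*Step 1:* At low frequencies the sketched rays are close together, so they control $\hat u$.

*Step 2:* Along the rays, orthogonality bounds the low frequencies by the high ones.

*Step 3:* At high frequencies the rays are separated, so their total energy is at most a constant times $\|u\|^2$.

The first step contributes a factor $h^{d-1}$ and the second a factor $h^2$. Their product is the square of the rate $h^{(d+1)/2}$.

### B. Main Contributions

*1) A Simpler Proof:* The approximation theorem follows from three short lemmas, all proved here. No orthogonal polynomials, spherical harmonics, cubature, integral representation, or matrix concentration are used.

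*2) The Full Statement:* We treat the hypothesis space exactly as defined in [1], including the endpoint $r=(d+1)/2$. The factor $(A\log\ell)^{(d+1)/2}$ becomes $(A\log\ell)^r$, and $\tau\le\ell^{-5}$ is relaxed to $\tau\le\ell^{-4}$. We also prove the learning theorem in full, using known statistical arguments.

Section II recalls the scheme and discusses earlier work. Section III states the results, Section IV proves them, and Section V concludes.

## II. Random Sketching for Shallow ReLU Nets

### A. Hypothesis Space and Estimator

Let $d\ge2$, let $\mathbb B\subset\mathbb R^d$ be the ball of radius $1/2$ about the origin, let $\mathbb S$ be the unit sphere, and put $\mathbb J=[-1/2,1/2]$. With $\sigma(t)=\max\{t,0\}$ and $a\le b$, set

$$T_{\tau,a,b}(t)=\sigma(t-a+\tau)-\sigma(t-a)-\sigma(t-b)+\sigma(t-b-\tau).$$

The function $T_{\tau,a,b}/\tau$ is the indicator of $[a,b]$ plus two linear ramps of width $\tau$. Hence

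$$\|T_{\tau,a,b}/\tau-\mathbf 1_{[a,b]}\|_{L^2(\mathbb R)}^2=2\tau/3\le\tau. \tag{1}$$

A *sketch* consists of directions $\xi_1,\dots,\xi_n\in\mathbb S$ and thresholds $-1/2=t_0<t_1<\dots<t_\ell<t_{\ell+1}=1/2$. In a random sketch, the directions and the $\ell$ interior thresholds are drawn independently and uniformly, and the thresholds are then sorted. The hypothesis space of [1] is

$$\mathcal H_{\ell,n,\tau}=\operatorname{span}\{T_{\tau,t_{k-1},t_k}(\xi_j\cdot x):1\le j\le n,\ 1\le k\le\ell\}. \tag{2}$$

Given data $D=\{(x_i,y_i)\}_{i=1}^m\subset\mathbb B\times[-M,M]$, choose a least-squares fit from $\mathcal H_{\ell,n,\tau}$ by any measurable rule. The estimator $f_{D,\ell,n,\tau}$ is this fit truncated to $[-M,M]$. We also allow truncation at the level $\max_i|y_i|$, as in [1, Algorithm 1].

*Remark 1:* The space (2) has no trapezoid over the last interval $[t_\ell,1/2]$, although the univariate approximant in [1, eq. (17)] uses one. We work with the smaller space (2), so the results hold under either convention.

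### B. Related Work

The gain of $(d-1)/2$ orders is due to DeVore, Oskolkov, and Petrushev [3] for $d=2$ and to Petrushev [2] in general. The proofs in [1] and [4] follow this line. Li, Mao, and Xu [5] extend Petrushev's theorem to quasi-uniform directions by verifying the cubature and stability estimates that his argument needs.

The closest result is that of Liu, Mao, and Xu [6, Th. 2.2]. For powers of ReLU, including the step function, they obtain the error $O(h^r)$ for any set of neurons with mesh size $h$. They also observe that random neurons can be handled through their mesh size alone, an idea we use. Their theorem needs no product structure and also bounds the outer weights, so we claim novelty for the proof and not for the rate. Their argument uses spherical harmonics and the Legendre expansion of the activation. Ours uses the product structure of (2) to avoid both.

Fourier methods have been applied to nearby problems. He and Tian [7] derive an integral representation from the Fourier slice theorem and discretize it with a deterministic skeleton and independent neurons. Their event may depend on the target function. The constructions in [8] and [9] concern smooth activations and use cubature.

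Our ingredients are classical. The Fourier transform of an annihilator is restricted to lines in the qualitative density theory of ridge functions [10]. In tomography, Logan [11] showed that a function with vanishing projections in many directions has little low-frequency content, and Natterer [12] obtained Sobolev error bounds from finitely many line integrals. Step 1 is a weighted form of the oscillation argument of irregular sampling [13], [14]. Step 3 is a Plancherel–Pólya type estimate, and Lemma 2 is a standard majorant for band-limited functions. On the statistical side, Lemma 4 is essentially a result of Mourtada, Vaškevičius, and Zhivotovskiy [15, Th. 1], and we follow their proof. The lower bound uses Assouad's method [16, Ch. 2].

## III. Theoretical Behaviors

Below, $C$ and $c$ are positive constants that may change from line to line, and $\|\cdot\|$ is the Lebesgue $L^2$ norm. The Fourier transform is $\hat u(\omega)=\int u(x)e^{-\mathrm i\omega\cdot x}dx$, with functions on $\mathbb B$ or $\mathbb J$ extended by zero.

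### A. Approximation Capability

Let $W^r=W^r(L^2(\mathbb B))$ be the Sobolev space, defined by interpolation for noninteger $r$. We use its standard description by extension [17, Ch. 1]: up to constants depending on $d$ and $r$,

$$\|f\|_{W^r}\sim\inf_{f^*|_{\mathbb B}=f}\|f^*\|_{H^r},\qquad \|f^*\|_{H^r}^2=\int_{\mathbb R^d}(1+|\omega|)^{2r}|\widehat{f^*}(\omega)|^2d\omega. \tag{3}$$

*Theorem 1:* Let $d,\ell\ge2$, $A\ge1$, $0\le r\le(d+1)/2$, $0<\tau\le\ell^{-4}$, and $n\ge c_0\ell^{d-1}$ for a fixed $c_0>0$. With probability at least $1-\ell^{-A}$, every $f\in W^r$ satisfies

$$\inf_{g\in\mathcal H_{\ell,n,\tau}}\|f-g\|_{L^2(\mathbb B)}\le C(A\log\ell)^r\ell^{-r}\|f\|_{W^r},$$

where $C$ depends only on $d$, $r$, and $c_0$.

Since $A\log\ell\ge\log2$, we have $(A\log\ell)^r\le C(A\log\ell)^{(d+1)/2}$. Thus Theorem 1 contains [1, Th. 1] with $C_1=1$, for which the case $\ell=1$ is vacuous.

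*Remark 2:* The upper limit for $r$ is printed as "$(d+1/2)$" in [1, Th. 1]. Its proof and [1, Th. 2] show that $(d+1)/2$ is meant. In fact, the estimate fails for every $r>d$.

To see this, let $n\sim\ell^{d-1}$, $N=n(\ell+1)$, $V=\operatorname{vol}\mathbb B$, and $\tau\le\delta:=V/(8N+8)$. Hyperplane sections of $\mathbb B$ have area at most one, so the $N$ slabs $|\xi_j\cdot x-t_k|\le\tau$, $0\le k\le\ell$, occupy volume at most $V/4$. Outside them, any $g\in\mathcal H_{\ell,n,\tau}$ takes at most $N+1$ values on each line parallel to the first axis. If $f$ is the first coordinate, the remaining points with $|f-g|\le\delta$ therefore occupy volume at most $2\delta(N+1)=V/4$. Hence $\|f-g\|_{L^2(\mathbb B)}\ge\delta\sqrt{V/2}\ge c\ell^{-d}$.

### B. Learning Performances

Let the data be independent samples, independent of the sketch, from a distribution $\rho$ on $\mathbb B\times[-M,M]$. Write $\rho_X$ for its marginal, $f_\rho(x)=E[y\mid x]$ for its regression function, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. The distortion $D_{\rho_X}$ is the least constant such that $\|g\|_\rho\le D_{\rho_X}\|g\|_{L^2(\mathbb B)}$ for all $g$. Taking $g=1$ shows that $D_{\rho_X}\ge1$. For a fixed $\Lambda>0$, let $\mathcal M(\rho_X)$ be the set of such distributions with marginal $\rho_X$ and $\|f_\rho\|_{W^r}\le\Lambda$.

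*Theorem 2:* Let $d,m\ge2$, $\beta\ge1$, $0<r\le(d+1)/2$, $n\sim\ell^{d-1}$, $\ell\sim m^{1/(2r+d)}$, $0<\tau\le\ell^{-4}$, and $D_{\rho_X}<\infty$. With probability at least $1-m^{-\beta}$ over the sketch,

$$cD_{\rho_X}^{-2}m^{-\frac{2r}{2r+d}}\le\sup_{\rho\in\mathcal M(\rho_X)}E_{\rho^m}\|f_{D,\ell,n,\tau}-f_\rho\|_\rho^2\le CD_{\rho_X}^2(\beta\log m)^{2r}m^{-\frac{2r}{2r+d}}.$$

Here $c$ and $C$ depend only on $d$, $r$, $M$, $\Lambda$, and the constants implicit in $\sim$.

Since $2r\le d+1$, the upper bound implies that of [1, Th. 2]. The lower bound there is quoted from the minimax theorem [18, Th. 3.2] for uniform inputs. It corresponds to uniform $\rho_X$, for which $D_{\rho_X}$ depends only on $d$.

## IV. Proofs

Call a sketch *$h$-dense* if every point of $\mathbb S$ is within Euclidean distance $h$ of some $\xi_j$ and $t_{k+1}-t_k\le h$ for $0\le k\le\ell$. In Sections IV-A to IV-C, constants depend only on $d$, and we fix:

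- an $h$-dense sketch with $h\le1/4$, and a parameter $0<\tau\le\ell^{-4}$;
- a real function $u\in L^2(\mathbb B)$ orthogonal to $\mathcal H_{\ell,n,\tau}$.

Let $\Xi$ be a maximal subset of the directions with mutual distances at least $h$. The caps of radius $2h$ about the points of $\Xi$ cover $\mathbb S$, and the open caps of radius $h/2$ are disjoint. A cap of radius $\delta\le1$ has area comparable to $\delta^{d-1}$, so $\#\Xi\le Ch^{1-d}$. Moreover, every hemisphere contains at least $ch^{1-d}$ points of $\Xi$, because the cap of radius $1/2$ about its pole is covered by $2h$-caps centered at such points.

The energy of $\hat u$ on the sketched rays at radius $s\ge0$ is

$$S(s)=\sum_{\xi\in\Xi}|\hat u(s\xi)|^2.$$

### A. Orthogonality to ReLU Nets on $[-1/2,1/2]$

*Lemma 1:* We have

$$K:=\int_0^\infty\frac{S(s)}{(1+s)^2}\,ds\le Ch^2\int_0^\infty S(s)\,ds.$$

*Proof:* For $\xi\in\Xi$ and $t\in\mathbb J$, let $p_\xi(t)$ be the integral of $u$ over the hyperplane $\xi\cdot x=t$, and put $F_\xi(t)=\int_{-1/2}^tp_\xi$. By the Cauchy–Schwarz inequality and Fubini's theorem, $p_\xi\in L^2(\mathbb J)$ and

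$$\int_{\mathbb J}p_\xi(t)g(t)\,dt=\int_{\mathbb B}u(x)g(\xi\cdot x)\,dx \tag{4}$$

for bounded measurable $g$. In particular, $\hat p_\xi(s)=\hat u(s\xi)$. Since $p_\xi$ is real, Plancherel's identity gives

$$\pi\sum_{\xi\in\Xi}\|p_\xi\|^2=\int_0^\infty S(s)\,ds. \tag{5}$$

By (4), $p_\xi$ is orthogonal to each trapezoid in (2). So (1) yields $|F_\xi(t_k)-F_\xi(t_{k-1})|\le\sqrt\tau\|p_\xi\|$ for $1\le k\le\ell$. As $F_\xi(t_0)=0$ and $h\ge1/(\ell+1)$,

$$|F_\xi(t_k)|\le\ell\sqrt\tau\|p_\xi\|\le2h\|p_\xi\|,\qquad0\le k\le\ell.$$

For $t\in[t_k,t_{k+1}]$ we also have $|F_\xi(t)-F_\xi(t_k)|^2\le h\int_{t_k}^{t_{k+1}}p_\xi^2$. Integrating in $t$, summing over $0\le k\le\ell$, and using the triangle inequality, we get

$$\|F_\xi\|\le3h\|p_\xi\|. \tag{6}$$

We next bound the end value $F_\xi(1/2)=\mu:=\int u$. This is needed only because of Remark 1. With $v=\int xu(x)\,dx$, (4) gives

$$\int_{\mathbb J}F_\xi=\int_{\mathbb J}(1/2-t)p_\xi(t)\,dt=\mu/2-\xi\cdot v.$$

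Thus $|\mu|\le2\|F_\xi\|$ whenever $\mu\,\xi\cdot v\le0$. This condition holds on a hemisphere, and hence for a fixed fraction of $\Xi$. Therefore

$$(\#\Xi)\,\mu^2\le C\sum_{\xi\in\Xi}\|F_\xi\|^2. \tag{7}$$

Integration by parts on $\mathbb J$ gives $\hat u(s\xi)=\mu e^{-\mathrm is/2}+\mathrm is\hat F_\xi(s)$. Hence $K\le\sum_{\xi\in\Xi}(2\mu^2+2\pi\|F_\xi\|^2)$, and (7), (6), and (5) finish the proof. ■

### B. A Majorant for the Fourier Transform

Let $w(\omega)=(1+|\omega|)^{-d-1}$, which is integrable on $\mathbb R^d$, and define

$$I=\int_{\mathbb R^d}|\hat u|^2w,\qquad G(\omega)=\int_{\mathbb R^d}|\hat u(z)|^2w(\omega-z)^2dz.$$

*Lemma 2:* If $|\omega'-\omega|\le1$, then

$$|\hat u(\omega')|^2+|\nabla\hat u(\omega')|^2\le CG(\omega). \tag{8}$$

Furthermore,

$$\int_{\mathbb R^d}G\le C\|u\|^2,\qquad\int_{\mathbb R^d}Gw\le CI. \tag{9}$$

*Proof:* Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathbb B$. Since $u=u\chi$, we have $\hat u=\hat u*\phi$ with the Schwartz function $\phi=(2\pi)^{-d}\hat\chi$. For $|\omega'-\omega|\le1$ and all $z$,

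$$|\phi(\omega'-z)|+|\nabla\phi(\omega'-z)|\le Cw(\omega-z)^2,$$

so (8) follows from the Cauchy–Schwarz inequality. The first bound in (9) follows from Fubini's theorem and Plancherel's identity. For the second, the inequality $1+|z|\le(1+|\omega|)(1+|\omega-z|)$ gives $\int w(\omega)w(\omega-z)^2d\omega\le w(z)\int w$. ■

### C. Dimension Leveraging

*Lemma 3:* There is an $\varepsilon\in(0,1/4]$, depending only on $d$, such that $I\le Ch^{d+1}\|u\|^2$ whenever $h\le\varepsilon$.

*Proof:* Let $h\le\varepsilon\le1/4$ and $R=\varepsilon/h\ge1$. The constants in (10)–(12) do not depend on $\varepsilon$.

*Step 1:* Let $s\le R$ and $\eta\in\mathbb S$, and take $\xi\in\Xi$ with $|\eta-\xi|\le2h$. Then $|s\eta-s\xi|\le2\varepsilon$, so the mean value theorem and (8) give

$$|\hat u(s\eta)|^2\le2|\hat u(s\xi)|^2+C\varepsilon^2G(s\eta).$$

Each $\xi$ is used only on a cap of area at most $Ch^{d-1}$. Hence

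$$\int_{\mathbb S}|\hat u(s\eta)|^2d\eta\le Ch^{d-1}S(s)+C\varepsilon^2\int_{\mathbb S}G(s\eta)\,d\eta.$$

Multiply by $s^{d-1}(1+s)^{-d-1}$, which is at most $(1+s)^{-2}$, and integrate over $[0,R]$. Using (9), and $w\le R^{-d-1}$ on $|\omega|>R$, we obtain

$$I\le Ch^{d-1}K+C\varepsilon^2I+CR^{-d-1}\|u\|^2. \tag{10}$$

*Step 2:* For $s\le R$ we have $h(1+s)\le2\varepsilon$. Lemma 1 therefore gives

$$K\le C\varepsilon^2K+Ch^2\int_R^\infty S(s)\,ds. \tag{11}$$

*Step 3:* For $s\ge R$, the caps $\{\eta\in\mathbb S:|\eta-\xi|<\varepsilon/(2s)\}$, $\xi\in\Xi$, are disjoint and have area at least $c(\varepsilon/s)^{d-1}$. On the cap about $\xi$, (8) gives $|\hat u(s\xi)|^2\le CG(s\eta)$. Averaging over each cap and summing, we find $S(s)\le C\varepsilon^{1-d}s^{d-1}\int_{\mathbb S}G(s\eta)\,d\eta$. By (9),

$$\int_R^\infty S(s)\,ds\le C\varepsilon^{1-d}\|u\|^2. \tag{12}$$

Both $I$ and $K$ are finite because $\hat u$ is bounded. Fix $\varepsilon$ so small that $C\varepsilon^2\le1/2$ in (10) and (11). Then (11) and (12) give $K\le Ch^2\|u\|^2$, and (10) gives $I\le Ch^{d+1}\|u\|^2$. ■

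### D. Proof of Theorem 1

We first show that, for every $h$-dense sketch and every $f\in W^r$,

$$\inf_{g\in\mathcal H_{\ell,n,\tau}}\|f-g\|_{L^2(\mathbb B)}\le Ch^r\|f\|_{W^r}. \tag{13}$$

If $h>\varepsilon$, then (13) holds with $g=0$, whatever the sketch. Otherwise, let $u$ be $f$ minus its orthogonal projection onto $\mathcal H_{\ell,n,\tau}$ in $L^2(\mathbb B)$. Since $0\le2r\le d+1$, we have $\lambda^{2r}\le1+\lambda^{d+1}$ for all $\lambda>0$. Taking $\lambda=1/(h(1+|\omega|))$ and applying Lemma 3, we get

$$\int_{\mathbb R^d}\frac{|\hat u(\omega)|^2}{(1+|\omega|)^{2r}}\,d\omega\le h^{2r}\|\hat u\|^2+h^{2r-d-1}I\le Ch^{2r}\|u\|^2.$$

For any extension $f^*$ of $f$, orthogonality, Plancherel's identity, and the Cauchy–Schwarz inequality now give

$$\|u\|^2=\int_{\mathbb R^d}uf^*\le Ch^r\|u\|\,\|f^*\|_{H^r}.$$

By (3), this proves (13).

Set $h=\kappa A(\log\ell)/\ell$ with $\kappa\ge2$, so that $\ell h\ge1$. We may assume $h\le\varepsilon$. Split $\mathbb J$ into $\lceil2/h\rceil$ equal intervals, and cover $\mathbb S$ by at most $Ch^{1-d}$ caps of radius $h/2$. The sketch is $h$-dense if each interval contains an interior threshold and each cap contains a direction. Since $nh^{d-1}\ge c_0(\ell h)^{d-1}\ge c_0\ell h$, this fails with probability at most

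$$3h^{-1}e^{-\ell h/3}+Ch^{1-d}e^{-cnh^{d-1}}\le C\ell^{\,d-1-c\kappa A}.$$

As $\ell\ge2$ and $A\ge1$, the right side is at most $\ell^{-A}$ once $\kappa$ is large in terms of $d$ and $c_0$. The event does not involve $f$, so (13) proves Theorem 1. ■

### E. Proof of Theorem 2

*Lemma 4 (after [15]):* For every fixed sketch,

$$E_{\rho^m}\|f_{D,\ell,n,\tau}-f_\rho\|_\rho^2\le\inf_{g\in\mathcal H_{\ell,n,\tau}}\|g-f_\rho\|_\rho^2+\frac{(8n\ell+4)M^2}{m+1}.$$

*Proof:* Draw $m+1$ samples and put $\mathbf y=(y_i)_{i=1}^{m+1}$. Let $P$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{(g(x_i))_i:g\in\mathcal H_{\ell,n,\tau}\}$. Then $P_{ii}\ge0$ and $\sum_iP_{ii}\le n\ell$.

Let $g_i$ be the least-squares fit with sample $i$ omitted. If $y_i$ is replaced by $g_i(x_i)$, then $g_i$ is a least-squares fit to all $m+1$ points. Hence $g_i(x_i)=(P\mathbf y)_i+P_{ii}(g_i(x_i)-y_i)$, that is,

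$$y_i-(P\mathbf y)_i=(1-P_{ii})(y_i-g_i(x_i)).$$

Let $e_i\le2M$ be the absolute error of the truncated $g_i$ at sample $i$. We have $e_i\le|y_i-g_i(x_i)|$ unless $|y_i|$ exceeds the truncation level, which under either truncation rule happens for at most one $i$. For all other $i$,

$$e_i^2\le(1-P_{ii})^2e_i^2+2P_{ii}e_i^2\le(y_i-(P\mathbf y)_i)^2+8M^2P_{ii}.$$

Summing gives, for every $g\in\mathcal H_{\ell,n,\tau}$,

$$\sum_ie_i^2\le\sum_i(y_i-g(x_i))^2+(8n\ell+4)M^2.$$

Each $Ee_i^2$ equals the expected squared prediction error of $f_{D,\ell,n,\tau}$. Take expectations, divide by $m+1$, and subtract $E(y-f_\rho(x))^2$. ■

*Upper bound:* If $\ell=1$, then $m$ is bounded and the trivial bound $4M^2$ suffices. Otherwise, apply Theorem 1 with $A=\max\{1,\beta\log m/\log\ell\}$. Then $\ell^{-A}\le m^{-\beta}$ and $A\log\ell\le C\beta\log m$. On the event of that theorem, Lemma 4 bounds the risk for every $\rho\in\mathcal M(\rho_X)$ by

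$$CD_{\rho_X}^2\Lambda^2(\beta\log m)^{2r}\ell^{-2r}+CM^2\ell^d/m.$$

Both $\ell^{-2r}$ and $\ell^d/m$ are comparable to $m^{-2r/(2r+d)}$, which gives the upper bound.

*Lower bound:* The following argument applies to any estimator $\tilde f$, and hence to every fixed sketch. Put $a=m^{-1/(2r+d)}$, and fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. For $\gamma>0$ and $z\in[0,1]^d$, consider the disjointly supported bumps

$$\psi_j(x)=\gamma a^r\psi(x/a-z-j),\qquad j\in\mathbb Z^d.$$

Keep only those whose supports meet $\mathbb B$; there are at most $Ca^{-d}$. The average of $\sum_j\|\psi_j\|_\rho^2$ over $z$ is $\gamma^2a^{2r}\|\psi\|^2$. Fix a $z$ for which the sum is at least this large.

For signs $\theta_j=\pm1$, let $f_\theta=\sum_j\theta_j\psi_j$. Disjointness gives $\|f_\theta\|_{H^k}\le C\gamma a^{r-k}$ for $k=0$ and $k=\lceil r\rceil$. Hölder's inequality in (3) then gives $\|f_\theta\|_{W^r}\le C\gamma$. Choose $\gamma=c/D_{\rho_X}$, with $c\le M/4$ small enough that $\|f_\theta\|_{W^r}\le\Lambda$. Define $\rho_\theta\in\mathcal M(\rho_X)$ by letting $y=\pm M$ with conditional probabilities $(1\pm f_\theta(x)/M)/2$, which lie in $[1/4,3/4]$.

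Flipping $\theta_j$ changes these probabilities by $\psi_j(x)/M$. The Kullback–Leibler divergence between Bernoulli laws with parameters $q$ and $q'$ is at most $(q-q')^2/(q'(1-q'))$. So the divergence between the two laws of $D$ is at most

$$6m\|\psi_j\|_\rho^2/M^2\le6D_{\rho_X}^2\gamma^2ma^{2r+d}/M^2\le1/2.$$

By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$.

On the support of $\psi_j$ we have $(\tilde f-\psi_j)^2+(\tilde f+\psi_j)^2\ge2\psi_j^2$. Integrate this against $\rho_X$ and against the minimum of the two laws, which has mass at least $1/2$. The two expected squared errors on that support thus sum to at least $\|\psi_j\|_\rho^2$. Averaging over $\theta$ and summing over $j$ gives

$$\max_\theta E_{\rho_\theta^m}\|\tilde f-f_\theta\|_\rho^2\ge\frac12\sum_j\|\psi_j\|_\rho^2\ge cD_{\rho_X}^{-2}m^{-2r/(2r+d)}.$$

This proves Theorem 2. ■

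## V. Conclusion

The approximation theorem of [1] follows from one estimate: a function orthogonal to the features of an $h$-dense sketch has $H^{-(d+1)/2}$ norm at most $Ch^{(d+1)/2}$ times its $L^2$ norm. The thresholds supply one power of $h$, and the spacing of the rays in frequency space supplies the rest. Randomness is needed only to make the sketch dense, so the logarithm disappears for any sketch with $h\sim1/\ell$.

## References

[1] D. Wang, J. Zeng, and S.-B. Lin, "Random sketching for neural networks with ReLU," *IEEE Trans. Neural Netw. Learn. Syst.*, 2020, doi: 10.1109/TNNLS.2020.2979228.

[2] P. P. Petrushev, "Approximation by ridge functions and neural networks," *SIAM J. Math. Anal.*, vol. 30, no. 1, pp. 155–189, 1998.

[3] R. A. DeVore, K. I. Oskolkov, and P. P. Petrushev, "Approximation by feed-forward neural networks," *Ann. Numer. Math.*, vol. 4, pp. 261–287, 1997.

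[4] J. Fang, S. Lin, and Z. Xu, "Learning through deterministic assignment of hidden parameters," *IEEE Trans. Cybern.*, 2018, doi: 10.1109/TCYB.2018.2885029.

[5] J. Li, T. Mao, and J. Xu, "Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations," 2026, *arXiv:2608.18520*.

[6] X. Liu, T. Mao, and J. Xu, "Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks," 2025, *arXiv:2505.00351*.

[7] J. He and Z. Tian, "Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks," 2026, *arXiv:2606.24795*.

[8] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," 2026, *arXiv:2608.19797*.

[9] R. Bi and W. Deng, "Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation," 2026, *arXiv:2610.09338*.

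[10] V. Ya. Lin and A. Pinkus, "Fundamentality of ridge functions," *J. Approx. Theory*, vol. 75, pp. 295–311, 1993.

[11] B. F. Logan, "The uncertainty principle in reconstructing functions from projections," *Duke Math. J.*, vol. 42, pp. 661–706, 1975.

[12] F. Natterer, "A Sobolev space analysis of picture reconstruction," *SIAM J. Appl. Math.*, vol. 39, pp. 402–411, 1980.

[13] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comput.*, vol. 59, pp. 181–194, 1992.

[14] B. Adcock, M. Gataric, and A. C. Hansen, "Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples," 2014, *arXiv:1405.3111*.

[15] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy, "Distribution-free robust linear regression," 2021, *arXiv:2102.12919*.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY, USA: Springer, 2009.

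[17] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, vol. 1. Berlin, Germany: Springer, 1972.

[18] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York, NY, USA: Springer, 2002.
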